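# Ensemble Regression Through a Window: Local Snapshots of One Rough Ensemble Determine a Generic Drift on the Whole Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the stochastic differential equation (SDE) governing a particle ensemble can be inferred from unpaired snapshots that record only the particles inside a window. We work on the torus of dimension $d\ge2$, with a smooth time-independent drift, a constant nondegenerate diffusion matrix, and snapshot times that accumulate at a positive time. The drift, the diffusion matrix, the initial distribution and the detection efficiency are all unknown. We assume that the true initial distribution is *rough*, that is, singular in every direction, as it is when the particles are released from a point or uniformly from a ball.

We prove that any open window, however small, determines the entire model if the drift is generic. More precisely, every smooth drift, gradient or not, has this property after the addition of a generic reversible drift. No genericity is needed if the window meets every rational hyperplane, and such windows can have arbitrarily small volume. Within the class of gradient systems with isotropic noise, we replace genericity by an explicit condition and also allow generic smooth initial densities. For analytic potentials, the condition only excludes a coordinate that decouples from the others. Counterexamples show that some hypothesis is needed both on the drift and on the initial distribution.

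## Introduction

Ensemble regression infers particle dynamics from the distributions of an ensemble at several times, without following individual particles. Yang, Daskalakis and Karniadakis [1] proposed a generative method for this task and tested it on truncated observations, in which all particles outside a prescribed region are discarded. They recovered a drift with four unknown parameters from such data, but they reported that a drift represented by a neural network could not be learned. This leaves a basic question open. Do truncated snapshots determine a nonparametric drift at all, including in the region where no particle is ever recorded?

There are reasons to expect a negative answer. The observer cannot prepare or excite the ensemble. A late arrival of particles in the window may be due to a hidden barrier, or simply to a more distant release. Moreover, a density does not directly reveal the divergence-free part of its current, even where it is observed.

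The identifiability results for snapshots that we know of use marginals on the whole state space. Gradient drifts with known diffusivity are treated in [2, 3], and Guan et al. [4] recover the diffusivity as well. For work beyond gradient drifts, see [5, 6, 7].

Local observations have been studied in the literature on inverse problems. Helin et al. [8] use one measurement produced by a specially designed, known source. For unknown initial data, Feizmohammadi [9] obtains uniqueness results in one dimension. The closest earlier work is that of Feizmohammadi and Krupchyk [10]. They recover a Schrödinger potential and generic initial data on a closed manifold by spectral methods, under geometric hypotheses on the observed set. We know of no earlier result for $d\ge2$ that recovers a general drift from one passive observation in an arbitrary window.

We prove such a result on the torus. The proof has three steps.

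1. A classical transmutation formula [11] converts the observed density into a wave observed in the same window.
2. The singularities of this wave travel along dense lines. Comparing two visits of one singularity to the window eliminates the unknown initial distribution. It produces a formal operator that intertwines any two models with the same data.
3. The intertwining symbol is built from rational functions of the frequency. This forces the true drift to solve a system of differential equations that a generic drift does not solve.

Reading line integrals from high-frequency waves is a standard device; see for instance [12]. The decomposition of periodic coefficients into functions of one variable goes back, in isospectral problems, to Eskin, Ralston and Trubowitz [13].

## Problem Setup

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$. The particles follow
$$
dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad X_0\sim\rho_0 .
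$$
A **model** is a triple $(b,D,\rho_0)$. Here $b$ is a smooth vector field, $D=\sigma\sigma^{\top}/2$ is a constant positive definite matrix, and $\rho_0$ is a probability measure. For $t>0$, the density $\rho_t$ is smooth and positive and solves
$$
\partial_t\rho=\nabla\cdot(D\nabla\rho)-\nabla\cdot(b\rho).
$$

A **window** is a nonempty open set $\Omega\subset\mathbb T^d$. Fix any set of times $\mathcal T\subset(0,\infty)$ with an accumulation point in $(0,\infty)$. The **truncated snapshots** are the measures
$$
\eta(x)\rho_t(x)\,dx\quad\text{on }\Omega,\qquad t\in\mathcal T .
$$
The positive function $\eta$ is unknown and independent of time. It accounts for the detection efficiency and the total number of particles.

We say that $\Omega$ **determines** a model if every model $(b',D',\rho_0')$ that produces the same truncated snapshots, with any positive $\eta'$, satisfies $(b',D',\rho_0')=(b,D,\rho_0)$. It follows that $\eta'=\eta$ almost everywhere.

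A distribution is **rough** if for every $\xi\ne0$ its wavefront set contains a point $(x,\xi)$. Equivalently, there is no open cone in which its Fourier coefficients decay faster than every power. Examples are a point mass, the uniform law on a small ball, and a Gaussian conditioned to lie in such a ball. Multiplication by a smooth positive function preserves roughness.

A **rational hyperplane** is a set $\{x:\kappa\cdot x=\theta \bmod 2\pi\}$ with $\kappa\in\mathbb Z^d$ primitive. We call $\kappa$ **blind** if one of these hyperplanes misses $\Omega$. If $\Omega$ contains a ball of radius $\delta$, every blind vector satisfies $|\kappa|\le\pi/\delta$. Hence there are only finitely many.

## Truncated Observations

### General Drifts

Recall that a set is residual if it contains a countable intersection of dense open sets.

**Theorem 1.** *Fix $d\ge2$, a positive definite matrix $D$ and a smooth vector field $b_0$. There is a residual set $\mathcal G\subset C^\infty(\mathbb T^d)$ with the following property. If $V\in\mathcal G$ and $\rho_0$ is rough, then every window determines the model $(b_0-D\nabla V,\,D,\,\rho_0)$.*

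The set $\mathcal G$ does not depend on the window, the times or the initial distribution. The competing model is arbitrary: its drift need not be generic or close to the true one, and its initial distribution need not be rough.

**Theorem 2.** *Let $d\ge2$ and suppose that $\Omega$ meets every rational hyperplane. Then $\Omega$ determines every model with a rough initial distribution.*

Any neighborhood of the union of the $d$ coordinate circles is such a window.

### Gradient Drifts

Call a model a **gradient model** if $b=-\nabla V$ with $V\in C^\infty(\mathbb T^d)$ and $\sigma$ is a positive scalar. Put
$$
q=|\nabla V|^2-\sigma^2\Delta V .
$$
We say that $(V,\sigma)$ is **nowhere split** if no $\kappa\in\mathbb Z^d\setminus\{0\}$ is an eigenvector of the Hessian $\nabla^2q(x)$ for all $x$ in some nonempty open set.

**Theorem 3.** *Let $d\ge2$ and let $(V,\sigma)$ be nowhere split. Every window determines the model among all gradient models in each of the following cases:*

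1. *$\rho_0$ is rough;*
2. *$\rho_0$ belongs to a certain residual set of smooth positive probability densities, which depends only on $(V,\sigma)$.*

*If $V$ is real analytic, then $(V,\sigma)$ is nowhere split unless $V(x)=V_1(\kappa\cdot x)+V_2(x)$ for some $\kappa\in\mathbb Z^d\setminus\{0\}$ with $\kappa\cdot\nabla V_2=0$.*

In the excluded analytic case, the coordinate $\kappa\cdot X_t$ decouples from the orthogonal ones. The theorem applies, for example, to $V=\cos x_1+\cos x_2+\cos(x_1+x_2)$ on $\mathbb T^2$. The competing potential is only smooth, so the conclusion is not a matter of analytic continuation in space.

**Proposition 4.** *In every dimension $d\ge2$:*

1. *A gradient model started at equilibrium is not determined by any window that is not dense.*
2. *There are two gradient models with different drifts and the same snapshots in the window $\{|x_1|<1\}$, the first of which has a rough initial distribution.*

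### Consequence for Regression

Let $\mathsf d$ be a metric for weak convergence of finite measures on $\mathbb T^d$. Give models the $C^\infty$ topology in $b$, the usual topology in $D$ and the weak topology in $\rho_0$.

**Corollary 5.** *Suppose that the true model and the window satisfy the hypotheses of Theorem 1 or 2. Let $t_1,t_2,\dots$ be distinct times in a compact subset of $(0,\infty)$. For every compact class $\mathcal K$ of models and every neighborhood $\mathcal N$ of the true model, there are $n$ and $\delta>0$ such that each model in $\mathcal K$ with*
$$
\sum_{i=1}^n\mathsf d\big(\mathbf 1_\Omega\rho'_{t_i},\,\mathbf 1_\Omega\rho_{t_i}\big)<\delta
$$
*belongs to $\mathcal N$.*

*Proof.* Otherwise, for each $n$ choose a model in $\mathcal K\setminus\mathcal N$ whose loss is less than $1/n$, and pass to a convergent subsequence. Marginals depend weakly continuously on the model. The limit therefore has the true snapshots in $\Omega$ at every $t_i$, but it differs from the true model. This contradicts the theorem. ∎

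Sections S1–S3 of the supplementary information develop the common tools and prove Theorem 2. Theorems 1 and 3 are proved in S4 and S5, and Proposition 4 in S6.

## Summary and Discussion

On the torus, for generic drifts and rough initial distributions, truncation causes no loss of identifiability. One uncontrolled ensemble, seen in an arbitrarily small region during an arbitrarily short time interval, determines the drift everywhere, including its non-gradient part.

These are uniqueness results. They use infinitely many snapshot times, and Corollary 5 gives no rate. Since the proof uses analytic continuation in time, we expect the inversion to be severely ill-conditioned. Periodicity is essential to our argument because it brings singularities back to the window. We therefore do not settle the half-plane example in $\mathbb R^2$ from [1], and we do not treat Lévy noise. Some restriction on the diffusion is unavoidable: with arbitrary variable coefficients, a diffeomorphism that fixes the window pointwise preserves the data.

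## Supplementary Information

### S1. Reduction to a Wave Equation

We use the pseudodifferential calculus and the following standard results.

* **Elliptic regularity** [14, Chapter 18]. If $P$ is elliptic at a point of the cotangent bundle and that point is not in $\mathrm{WF}(Pw)$, then it is not in $\mathrm{WF}(w)$.
* **Propagation of singularities** [14, Theorem 26.1.1]. If $P$ has a real homogeneous principal symbol, then $\mathrm{WF}(w)\setminus\mathrm{WF}(Pw)$ lies in its characteristic set and is invariant under its Hamiltonian flow in the complement of $\mathrm{WF}(Pw)$.
* **Parabolic unique continuation** [15]. A solution of a second-order uniformly parabolic equation with smooth coefficients on a connected manifold vanishes on $(t_1,t_2)$ if it vanishes on $(t_1,t_2)\times\Omega$.

Change variables by $x\mapsto D^{-1/2}x$. The state space becomes a flat torus $T=\mathbb R^d/\Lambda$, with dual lattice $\Lambda^*=\{k:k\cdot\Lambda\subset2\pi\mathbb Z\}$, and $D$ becomes the identity. Write the true drift as $b=v-\nabla V$. In Theorem 1, $v$ is the transformed $b_0$. In Theorem 2 we take $V=0$. In Theorem 3 we have $v=0$, and $V$ now denotes the original potential multiplied by $2/\sigma^2$.

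Suppose that a second model has the same snapshots. Then $m=\rho'_t/\rho_t$ is smooth and positive on $\Omega$ and does not depend on $t\in\mathcal T$. After replacing $\Omega$ by a relatively compact open subset, we extend $m$ to a smooth positive function on $T$.

In Theorem 2 this replacement can be made without creating blind vectors. Start with one small ball. For each of its finitely many blind vectors $\kappa$, add finitely many balls, compactly contained in the original window, whose images under $x\mapsto\kappa\cdot x$ cover the circle.

Set $u=e^{V/2}\rho$ and $u'=e^{V/2}\rho'/m$. These functions agree on $\mathcal T\times\Omega$ and solve $\partial_tu=-Hu$ and $\partial_tu'=-H'u'$, where
$$
H=-\Delta+v\cdot\nabla+c,\qquad c=\nabla\cdot v-\tfrac12\Delta V+\tfrac14|\nabla V|^2-\tfrac12v\cdot\nabla V. \tag{1}
$$
The operator $H'$ has smooth real coefficients and principal part $-\nabla\cdot D'\nabla$.

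A **wave pair** consists of distributions $w,w'$ on $\mathbb R\times T$ such that
$$
(\partial_s^2+H)w=0,\qquad(\partial_s^2+H')w'=0,\qquad w=w'\ \text{on }\mathbb R\times\Omega,
$$
and $w|_{s=0}$ is rough.

**Lemma 1.** *We have $u=u'$ on $(0,\infty)\times\Omega$. If $\rho_0$ is rough, a wave pair exists.*

*Proof.* Let $w$ solve $(\partial_s^2+H)w=0$ with $w(0)=u(0)$ and $\partial_sw(0)=0$. It is even in $s$, and energy estimates bound a negative Sobolev norm of $w(s)$ by $Ce^{C|s|}$. We have
$$
u(t)=\frac1{\sqrt{4\pi t}}\int_{\mathbb R}e^{-s^2/4t}\,w(s)\,ds,
$$
because both sides solve the same parabolic Cauchy problem. Define $w'$ in the same way from $H'$ and $u'(0)$.

The formula shows that $u$ and $u'$ are analytic in $t>0$, which gives the first claim. For $g\in C_c^\infty(\Omega)$, the even continuous function $\langle w(s)-w'(s),g\rangle$ therefore has zero integral against every $e^{-s^2/4t}$. It vanishes by injectivity of the Laplace transform in the variable $s^2$. ∎

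Given a wave pair, call $(x,\xi)$ **singular** if $(s,x;\tau,\xi)\in\mathrm{WF}(w)$ for some $s$ and $\tau$.

**Lemma 2.** *If a wave pair exists, the singular pairs are dense in $T\times(\mathbb R^d\setminus\{0\})$, and $H'=H$ on $\Omega$. In particular, $D'=I$.*

*Proof.* Let $\xi\ne0$. Some $(x,\xi)$ lies in the wavefront set of $w|_{s=0}$. Since $\mathrm{WF}(w)\subset\{\tau^2=|\xi|^2\}$, the restriction theorem [14, Theorem 8.2.4] shows that $(x,\xi)$ is singular. By propagation, so is $(x+\ell\xi,\xi)$ for every $\ell\in\mathbb R$. For almost every $\xi$ this line is dense in $T$.

Next, $(H'-H)w=0$ on $\mathbb R\times\Omega$. If $H'-H$ were a nonzero differential operator on $\Omega$, its highest-order symbol would be nonzero on a nonempty open set of pairs $(x,\xi)$. By elliptic regularity none of these would be singular, which contradicts density. ∎

**Lemma 3.** *If $e^{-\varphi}H'e^{\varphi}=H$ for a smooth real function $\varphi$ that vanishes on $\Omega$, the two models coincide.*

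*Proof.* Let $\mathcal L$ and $\mathcal L'$ be the generators of the two SDEs, and put $g=me^\varphi$. The hypothesis says that $\mathcal L'^*=g\,\mathcal L^*g^{-1}$. Since $\mathcal L'1=0$, we get $\mathcal Lg=0$, so $g$ is constant by the strong maximum principle. Thus $\mathcal L'=\mathcal L$.

By Lemma 1, the solution $\rho'-g\rho$ vanishes on $(0,\infty)\times\Omega$. By unique continuation it vanishes everywhere. Comparing masses gives $g=1$, and letting $t\downarrow0$ gives $\rho_0'=\rho_0$. ∎

### S2. The Intertwining Symbol

Assume from now on that a wave pair exists. By Lemma 2,
$$
H'=H+2\gamma\cdot\nabla+p,
$$
where the vector field $\gamma$ and the function $p$ vanish on $\Omega$.

A formal symbol $a(x,\xi)$ is a series of smooth terms that are positively homogeneous in $\xi$ of degrees $0,-1,-2,\dots$. By the composition formula, the relation $H'\mathrm{Op}(a)=\mathrm{Op}(a)H$ reads
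$$
2i\xi\cdot\nabla a-2i(\xi\cdot\gamma)a=-\Delta a+(v+2\gamma)\cdot\nabla a+pa-\sum_{|\alpha|\ge1}\frac{\partial_\xi^\alpha a}{\alpha!}\,(-i\partial_x)^\alpha(iv\cdot\xi+c). \tag{2}
$$
Write $a=e^S(1+a_1+a_2+\cdots)$, with $S$ of degree $0$ and $a_n$ of degree $-n$. Then (2) is equivalent to the transport equations
$$
\xi\cdot\nabla S=\xi\cdot\gamma,\qquad 2i\xi\cdot\nabla a_n=r_n\quad(n\ge1). \tag{3}
$$
Each $r_n$ is a universal polynomial in $\xi$, in $v,\gamma,p,c,S,a_1,\dots,a_{n-1}$, and in their derivatives. The following facts can be read directly from (2).

* **(R1)** $r_1=p+{}$terms involving only $v,\gamma,S$.
* **(R2)** $r_2=i\nabla_\xi S\cdot\nabla c+{}$terms involving only $v,\gamma,S,p,a_1$.
* **(R3)** If $S=0$, then $\gamma=0$, $r_1=p$, and $r_3=i\nabla_\xi a_1\cdot\nabla c+{}$terms involving only $v,p,a_1,a_2$.

Let $\mathcal C$ be the cone of all $\xi\neq0$ such that every half-line $\{x-\ell\xi:\ell>0\}$, $x\in T$, meets $\Omega$. It is open because $T$ is compact, and it contains every direction whose lines are dense.

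**Lemma 4.** *The equations (3) have smooth solutions $S,a_1,a_2,\dots$ on $T\times\mathcal C$ that vanish on $\Omega\times\mathcal C$. The function $S$ is real.*

*Proof.* Lift everything to $\mathbb R^d$, and let $\widetilde\Omega$ be the lifted window. Take a small open $(d-1)$-dimensional disc $\Sigma\subset\widetilde\Omega$ and an open cone of directions transverse to it. Let $\mathcal O$ be the open set of all $(x+\ell\xi,\xi)$ with $x\in\Sigma$, $\ell\in\mathbb R$ and $\xi$ in that cone.

Integrate (3) successively along lines, with zero data on $\Sigma$. This gives a formal solution $a$ of (2) on $\mathcal O$, with $S$ real. Since $H'=H$ near $\Sigma$, we have $a=1$ near $\Sigma$.

We claim that $a=1$ on all of $\mathcal O_\Omega=\{(y,\xi)\in\mathcal O:y\in\widetilde\Omega\}$. Let $n\ge0$, and suppose that the terms of $a-1$ of degree greater than $-n$ vanish on $\mathcal O_\Omega$. Take a singular pair $(y,\xi)\in\mathcal O_\Omega$ and a point $z_1\in\mathrm{WF}(w)$ above it. The bicharacteristic through $z_1$ has constant $\xi$ and projects onto $y+\mathbb R\xi$. It therefore contains a point $z_0$ above $\Sigma$.

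Choose a properly supported classical pseudodifferential operator $A$ on $\mathbb R^{1+d}$ whose full symbol has the expansion $a(x,\xi)$ in a conic neighborhood of the segment from $z_0$ to $z_1$. This is possible because $|\tau|$ and $|\xi|$ are comparable there. By (2), and because $a$ does not depend on $s$, the operator
$$
(\partial_s^2+H')A-A(\partial_s^2+H)
$$
is smoothing near the segment. Hence the wavefront set of $(\partial_s^2+H')(w'-Aw)$ misses the segment.

Near $z_0$ we have $w'=w$ and $a=1$, so $z_0\notin\mathrm{WF}(w'-Aw)$. By propagation, $z_1\notin\mathrm{WF}(w'-Aw)$. But $w'=w$ also holds near the base point of $z_1$. Thus
$$
z_1\in\mathrm{WF}(w)\setminus\mathrm{WF}\big((I-A)w\big).
$$
Near $z_1$, the operator $I-A$ has order at most $-n$. By elliptic regularity, its term of degree $-n$ vanishes at $(y,\xi)$. Singular pairs are dense by Lemma 2, so this term vanishes on $\mathcal O_\Omega$. The claim follows by induction.

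Now let $x\in\mathbb R^d$ and $\xi\in\mathcal C$. Define $a$ near $(x,\xi)$ by using a disc through any point of $\widetilde\Omega$ on the line $x+\mathbb R\xi$. By the claim, the solution started from one such disc has the prescribed data on any other. The definition is therefore independent of the choice. In particular it is $\Lambda$-periodic, and $a=1$ over $\widetilde\Omega$. ∎

### S3. Rational Dependence on the Frequency and Proof for Theorem 2

Let $\kappa_1,\dots,\kappa_J\in\Lambda^*$ be the blind vectors, one from each pair $\pm\kappa$, and put
$$
\Pi(\xi)=\prod_{j=1}^J\xi\cdot\kappa_j .
$$
This polynomial has no zero in $\mathcal C$. Below, a *polynomial symbol* means a homogeneous polynomial in $\xi$ with coefficients in $C^\infty(T;\mathbb C)$. Fix $x_0\in\Omega$.

**Lemma 5.** *Let $f$ be smooth on $T\times\mathcal C$ and vanish on $\Omega\times\mathcal C$. If $N=\Pi^n\,\xi\cdot\nabla f$ is a polynomial symbol, then so is $\Pi^{n+1}f$.*

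*Proof.* Taking Fourier coefficients in $x$ gives
$$
\widehat N(k,\xi)=i(\xi\cdot k)\,\Pi(\xi)^n\widehat f(k,\xi),\qquad\xi\in\mathcal C .
$$
In particular, $\widehat N(0,\cdot)=0$.

Let $k\ne0$ be a multiple of the primitive vector $\kappa$. If $\kappa$ is blind, then $\Pi$ vanishes on $k^\perp$. Suppose that it is not blind. By Kronecker's theorem, for almost every $\xi\in k^\perp$ each half-line of direction $-\xi$ is dense in a rational hyperplane with normal $\kappa$. It therefore meets $\Omega$. Thus $\xi\in\mathcal C$, and $\widehat N(k,\xi)=0$.

In both cases the polynomial $\Pi\widehat N(k,\cdot)$ vanishes on $k^\perp$. Hence
$$
\Pi(\xi)\widehat N(k,\xi)=i(\xi\cdot k)\widehat M(k,\xi)
$$
for a homogeneous polynomial $\widehat M(k,\cdot)$. On polynomials of a fixed degree, multiplication by a unit linear form is bounded below, uniformly in the form. So the coefficients of $\widehat M(k,\cdot)$ decay rapidly in $k$. They define a polynomial symbol $M$ with $\xi\cdot\nabla M=\Pi N$.

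For every $\xi$ with dense lines, $\Pi^{n+1}f-M$ is constant in $x$. Evaluating at $x_0$ gives
$$
\Pi(\xi)^{n+1}f(x,\xi)=M(x,\xi)-M(x_0,\xi).
$$
By continuity this holds on $T\times\mathcal C$. ∎

By (3) and induction, $\Pi S$ is a polynomial symbol, and so is $\Pi^{k_n}a_n$ for all sufficiently large $k_n$.

For a smooth real $\varphi$, replacing $H'$ by $e^{-\varphi}H'e^\varphi$ replaces $\gamma$ by $\gamma-\nabla\varphi$ and $S$ by $S-\varphi$. It changes $p$ but leaves every $a_n$ unchanged. We call this *removing $\varphi$*.

**Lemma 6.** *If $S$ does not depend on $\xi$ and $a_1=0$, the two models coincide.*

*Proof.* Remove $\varphi=S$, which vanishes on $\Omega$. Then (3) and (R3) give $\gamma=0$ and $p=0$. Lemma 3 applies. ∎

**Proof for Theorem 2.** There are no blind vectors, so $\Pi=1$. Then $S$ is a polynomial of degree $0$ in $\xi$. The function $a_1$ is both polynomial and homogeneous of degree $-1$, so it vanishes. Lemma 6 applies. ∎

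We record a way of eliminating the unknown from a transport equation. For a real antisymmetric matrix $B$ and a polynomial symbol $N=\sum_\alpha N_\alpha(x)\xi^\alpha$, define the function
$$
N^B=\sum_\alpha(B\nabla)^\alpha N_\alpha .
$$
Since $(B\nabla)\cdot\nabla=0$, we have $(\xi\cdot\nabla M)^B=0$ for every polynomial symbol $M$. Consequently,
$$
(\Pi^kr_n)^B=0\quad\text{whenever }\Pi^ka_n\text{ is a polynomial symbol.} \tag{4}
$$

### S4. Proof for Theorem 1

The vector field $v$ is fixed. By a **triangular system** for smooth complex functions $y_1,\dots,y_K,c$ we mean equations
$$
L_iy_i=\Phi_i\quad(1\le i\le K),\qquad Qc=\Phi, \tag{5}
$$
of the following form.

* Each $L_i$ is a nonzero homogeneous differential operator with constant coefficients.
* Each $\Phi_i$ is a polynomial in $v,y_1,\dots,y_{i-1}$ and their derivatives.
* $Q$ is a linear differential operator of a specified order. Its coefficients and $\Phi$ are polynomials in $v,y_1,\dots,y_K$ and their derivatives.

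A solution is **nondegenerate at $x$** if the principal symbol of $Q$ at $x$ is not the zero polynomial.

**Lemma 7.** *There is a countable family of triangular systems, depending only on $\Lambda$, with the following property. If the two models differ, the function $c$ in (1) is part of a solution of one of these systems that is nondegenerate at some point.*

*Proof.* By Lemma 6 there are two cases.

*Case A: $S$ depends on $\xi$.* Take Fourier coefficients in the polynomial identity $\xi\cdot\nabla(\Pi S)=\Pi\,\xi\cdot\gamma$. This shows that $\widehat\gamma(0)=0$. It also shows that $\widehat\gamma(k)$ is parallel to $k$ unless $k$ is a multiple of a blind vector. Hence
$$
\gamma=\nabla\varphi+\sum_jG_j'(\kappa_j\cdot x),\qquad S=\varphi+\sum_j\frac{\xi\cdot G_j(\kappa_j\cdot x)}{\xi\cdot\kappa_j},
$$
where $\varphi$ and the vector functions $G_j$ are smooth, real and periodic, with $\varphi(x_0)=0$ and $G_j(\kappa_j\cdot x_0)=0$. The formula for $S$ holds because both sides solve the same transport equation along dense lines and vanish at $x_0$. Remove $\varphi$, and put $f=S$ and $n=2$.

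*Case B: $S$ does not depend on $\xi$, and $a_1\neq0$.* Remove $\varphi=S$, so that $S=0$ and $\gamma=0$. Put $f=a_1$ and $n=3$.

In either case there are $x$, $\xi$ and $\zeta\perp\xi$ such that
$$
\Pi(\xi)\ne0,\qquad\zeta\cdot\nabla_\xi f(x,\xi)\ne0 .
$$
Otherwise each rational function $f(x,\cdot)$ would be locally radial. In case A it would then be constant. In case B it would be locally a multiple of $|\xi|^{-1}$, and hence zero, since $|\xi|^{-1}$ is not rational for $d\ge2$.

The antisymmetric matrix $B=(\xi\zeta^\top-\zeta\xi^\top)/|\zeta|^2$ sends $\zeta$ to $\xi$. After a small perturbation, we may assume that $B$ has rational entries and
$$
\Pi(B\zeta)\ne0,\qquad\zeta\cdot\nabla_\xi f(x,B\zeta)\ne0. \tag{6}
$$

Write $S=M_0/\Pi$ and $a_l=M_l/\Pi^{k_l}$. Choose $k_1,k_2,k_3$ successively, so large that $M_l$ is a polynomial symbol and $\Pi^{k_l}$ clears every denominator in the formula for $r_l$. We list the functions $y_i$ in the following order.

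1. *The components of $\gamma$ and the coefficients of $M_0$.* Each is a sum of functions of the single variables $\kappa_j\cdot x$. Each is therefore annihilated by $\Pi(B\nabla)$, because $\kappa_j\cdot B\kappa_j=0$. This operator is nonzero by (6).

2. *The function $p$.* By (R1) and (4), $\Pi(B\nabla)^{k_1}p$ is a polynomial in $v$, the earlier functions and their derivatives.

3. *The coefficients $M_{l,\alpha}$ of $M_l$, for $1\le l<n$.* We order them by increasing $l$ and then by decreasing $\alpha_1$. Compare the coefficients of $\xi^{\alpha+e_1}$ in $2i\xi\cdot\nabla M_l=\Pi^{k_l}r_l$. On the left we obtain
$$
2i\Big(\partial_1M_{l,\alpha}+\sum_{j\ge2}\partial_jM_{l,\alpha+e_1-e_j}\Big),
$$
where terms with a negative index are omitted. By (R1) and (R2), $r_l$ does not involve $c$ when $l<n$. Thus $\partial_1M_{l,\alpha}$ is a polynomial in $v$, the earlier functions and their derivatives.

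Finally, by (R2) or (R3), the identity $(\Pi^{k_n}r_n)^B=0$ has the form $Qc=\Phi$, with
$$
Qc=\big(i\,\Pi^{k_n}\nabla_\xi f\cdot\nabla c\big)^B .
$$
The principal symbol of $Q$ at $(x,\zeta)$ is a nonzero constant times $\Pi(B\zeta)^{k_n}\,\zeta\cdot\nabla_\xi f(x,B\zeta)$. It is nonzero by (6).

The system depends only on the case, the finite list $(\kappa_j)$, the rational matrix $B$ and the integers $k_l$. There are countably many choices. ∎

The next lemma counts Taylor coefficients, in the manner of Thom's transversality theorem.

**Lemma 8.** *Fix a triangular system. The set of $V\in C^\infty(T)$ for which the function $c$ in (1) is part of a solution that is nondegenerate at some point is meagre.*

*Proof.* Append (1) to (5), as a last equation for $V$. Its principal part is $-\Delta/2$. At a point $x$ of nondegeneracy, choose a rational covector $\zeta$ at which the principal symbols of all the $L_i$ and of $Q$ are nonzero. There are countably many choices, so we may fix $\zeta$. Use linear coordinates whose first coordinate is $\zeta\cdot x$.

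An equation of order $\mu$ in its own unknown can now be solved at $x$ for the derivative $\partial_1^\mu$ of that unknown. Differentiate the equation and induct, first on $|\alpha|$ and then on $\alpha_1$. This expresses each derivative $\partial^\alpha$ of the unknown at $x$ through its derivatives with fewer than $\mu$ differentiations in the first coordinate, and through derivatives of $v$ and of earlier unknowns. The only nonconstant denominator is the principal symbol of $Q$ at $(x,\zeta)$.

Let $j^NV(x)$ denote the derivatives of $V$ at $x$ up to order $N$. To compute it, we need derivatives of the unknowns up to order $N+C$, where $C$ depends only on the system. For each unknown, only $O(N^{d-1})$ of these are left free by the recursion. Therefore
$$
j^NV(x)=\Psi_N(x,\theta),\qquad\theta\in\mathbb R^{n_N},\qquad n_N=O(N^{d-1}). \tag{7}
$$
Here $\Psi_N$ is a fixed smooth map on an open subset of $T\times\mathbb R^{n_N}$, and we may replace it by its real part. Choose $N$ so large that
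$$
d+n_N<\binom{N+d}{d}.
$$

Cover the domain of $\Psi_N$ by countably many compact sets $E$, each lying over a small ball in $T$. The set $\mathcal B_E$ of all $V$ satisfying (7) for some $(x,\theta)\in E$ is closed.

To see that $\mathcal B_E$ has empty interior, fix $V$ and a cutoff $\chi$, supported in a coordinate chart, that equals one near the ball. Let $R$ be a polynomial of degree at most $N$. If $V+\chi R\in\mathcal B_E$, then $R$ is the polynomial whose derivatives at $x$ are $\Psi_N(x,\theta)-j^NV(x)$, for some $(x,\theta)\in E$. Such polynomials lie in a smooth image of a space of dimension $d+n_N$, so they form a null set. Hence there are arbitrarily small $R$ with $V+\chi R\notin\mathcal B_E$. ∎

**Proof for Theorem 1.** Let $\mathcal G$ be the complement of the union of the meagre sets of Lemma 8, taken over the countable family of Lemma 7. It is residual and depends only on $b_0$ and $D$. If $V\in\mathcal G$ and $\rho_0$ is rough, any model with the same snapshots gives a wave pair by Lemma 1. Lemma 7 then shows that the two models cannot differ. ∎

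### S5. Proof for Theorem 3

Here $T$ is a square torus, $v=0$, and $c$ is a positive multiple of $q$ after the dilation of coordinates.

**Lemma 9.** *If both models are gradient models, $(V,\sigma)$ is nowhere split and a wave pair exists, then the models coincide.*

*Proof.* The operator $H'$ is conjugate to a Schrödinger operator by a smooth positive function. Thus $\gamma$ is a gradient, and $S$ does not depend on $\xi$. Remove it. Now $H=-\Delta+c$ and $H'=H+p$, and (2) gives
$$
r_1=p,\qquad r_2=(p-\Delta)a_1,\qquad r_3=(p-\Delta)a_2+i\nabla_\xi a_1\cdot\nabla c .
$$

By Lemma 5, $\Pi a_1$ is a polynomial symbol. Taking Fourier coefficients in $2i\xi\cdot\nabla(\Pi a_1)=\Pi p$ shows that $\widehat p$ is supported on the nonzero multiples of blind vectors. Hence
$$
p=\sum_jP_j'(\kappa_j\cdot x)
$$
with $P_j$ periodic and $P_j(\kappa_j\cdot x_0)=0$. Put $z_j=1/(2i\xi\cdot\kappa_j)$. Solving the transport equations gives
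$$
a_1=\sum_jz_jP_j(\kappa_j\cdot x),\qquad a_2=\tfrac12a_1^2-\sum_jz_j^2|\kappa_j|^2P_j'(\kappa_j\cdot x).
$$
The functions $z_j$ are linearly independent and $a_1$ vanishes on $\Omega$. So each $P_j$ vanishes near $\kappa_j\cdot x_0$.

Since $i\nabla_\xi z_j=2z_j^2\kappa_j$, the function $r_3$ is a quadratic form in the $z_j$. Thus $\Pi^2r_3$ is a polynomial symbol. Lemma 5 and (4) give
$$
(\Pi^3r_3)^B=0\quad\text{for every antisymmetric }B. \tag{8}
$$

Suppose that some $P_j$ is not identically zero. Lift to $\mathbb R^d$. For each such $j$, let $I_j$ be the maximal open interval around $\kappa_j\cdot x_0$ on which $P_j$ vanishes. It is bounded. Follow a ray from $x_0$ until it first leaves one of the slabs $\{\kappa_j\cdot x\in I_j\}$. The $\kappa_j$ are pairwise nonparallel, so for a generic ray exactly one slab is left at that moment. Call its index $1$ and the exit point $x_*$.

Near $x_*$, all the functions $P_j(\kappa_j\cdot x)$ with $j\neq1$ vanish. There we have
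$$
r_3=z_1^2\big[g(\kappa_1\cdot x)+2P_1(\kappa_1\cdot x)\,\partial_{\kappa_1}c\big]
$$
for a function $g$ of one variable. Put $\nu_j=B\kappa_j$. Since $\nu_1\perp\kappa_1$, equation (8) becomes
$$
\Big(\prod_{j\ne1}\partial_{\nu_j}^3\Big)F=0\ \text{ near }x_*,\qquad F=P_1(\kappa_1\cdot x)\,\partial_{\nu_1}\partial_{\kappa_1}c .
$$

Near $x_*$, the function $F$ vanishes on one side of the hyperplane $\kappa_1\cdot x=\kappa_1\cdot x_*$. For a dense set of matrices $B$, every $\nu_j$ with $j\ne1$ is transverse to this hyperplane. For such $B$, integrating along one $\nu_j$ at a time gives $F=0$ in a smaller neighborhood of $x_*$.

Choose $d-1$ such matrices whose vectors $B\kappa_1$ span $\kappa_1^\perp$. By maximality of $I_1$, every neighborhood of $x_*$ contains a nonempty open set on which $P_1(\kappa_1\cdot x)\ne0$. On one such set,
$$
\partial_\nu\partial_{\kappa_1}c=0\quad\text{for all }\nu\perp\kappa_1 .
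$$
This says that $\kappa_1$ is an eigenvector of $\nabla^2c$ there, contrary to the hypothesis. Hence $a_1=0$, and Lemma 6 applies. ∎

Lemmas 1 and 9 prove the first case of Theorem 3. For the second case we use a consequence of the observability theorem of Anantharaman and Macià [16]. For a smooth real potential $\tilde q$ on a square torus and a nonempty open set $\Omega$, there is a constant $C$ such that every eigenfunction $\psi$ of $-\Delta+\tilde q$ satisfies
$$
\|\psi\|_{L^2(T)}\le C\|\psi\|_{L^2(\Omega)}. \tag{9}
$$

**Lemma 10.** *There is a residual set of smooth positive probability densities $\rho_0$ such that, for every window, every gradient model with the same snapshots gives a wave pair.*

*Proof.* Let $u_\lambda$ be the component of $u(0)=e^{V/2}\rho_0$ in the eigenspace of $H$ with eigenvalue $\lambda$. For $k\in\Lambda^*\setminus\{0\}$, call $(\lambda,k)$ *active* if
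$$
|\widehat{u_\lambda}(k)|>|k|^{-d}\|u_\lambda\|_{L^2}.
$$
Fix an open cone and a number $R$. The set of $\rho_0$ that have an active pair with $k$ in the cone and $\lambda,|k|>R$ is open. We show that it is dense.

Take a large $k$ in the cone, and let $e_k$ be the normalized exponential. Since $\|(H-|k|^2)e_k\|\le\|c\|_\infty$, at least half of the squared norm of $e_k$ comes from eigenvalues within $2\|c\|_\infty+1$ of $|k|^2$. There are $O(|k|^d)$ such eigenvalues, counted with multiplicity. So one of them, $\lambda$, has a real unit eigenfunction $\psi$ with $|\widehat\psi(k)|\ge C^{-1}|k|^{-d/2}$.

Replace $u_\lambda$ by $e^{-\lambda}\psi$. For large $k$ the pair $(\lambda,k)$ becomes active. The change tends to zero in $C^\infty$, so it preserves positivity. It is orthogonal to the ground state $e^{-V/2}$, so it preserves the mass of $\rho_0$. This proves density.

Intersect these sets over integer $R$ and over a countable base of cones. For $\rho_0$ in the intersection, choose active pairs $(\lambda_n,k_n)$ tending to infinity, with $k_n$ visiting each cone infinitely often. Put $\psi_n=u_{\lambda_n}/\|u_{\lambda_n}\|$. Each $\psi_n$ is smooth, and unit eigenfunctions tend weakly to zero as the eigenvalue grows. We can therefore make the choices inductively so that
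$$
\sum_n\lambda_n^{-1}<\infty,\qquad\sum_{l\ne n}|\widehat{\psi_l}(k_n)|\le\tfrac12|k_n|^{-d}.
$$
The series $\sum_n\psi_n$ then converges in the Sobolev space of order $-2$, and its sum is rough.

Now consider a gradient model with the same snapshots, and expand $u'(t)=\sum_\lambda e^{-\lambda t}u'_\lambda$ in eigenfunctions of $H'$. By Lemma 1 and the uniqueness of Dirichlet series, $u'_\lambda=u_\lambda$ on $\Omega$. The operator $H'$ is conjugate, by a smooth positive function, to a positive multiple of a Schrödinger operator. So (9) gives $\|u'_\lambda\|\le C\|u_\lambda\|$. Consequently the series
$$
w=\sum_n\cos(s\sqrt{\lambda_n})\,\frac{u_{\lambda_n}}{\|u_{\lambda_n}\|},\qquad
w'=\sum_n\cos(s\sqrt{\lambda_n})\,\frac{u'_{\lambda_n}}{\|u_{\lambda_n}\|}
$$
converge in the same Sobolev space, uniformly in $s$, and form a wave pair. ∎

Lemmas 9 and 10 prove the second case.

Finally, suppose that $V$ is analytic and that $\kappa$ is an eigenvector of $\nabla^2c$ on a nonempty open set. Then $\partial_\nu\partial_\kappa c=0$ everywhere for all $\nu\perp\kappa$. The Fourier series of $c$ is therefore supported in $\mathbb R\kappa\cup\kappa^\perp$, so
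$$
c=c_1(\kappa\cdot x)+c_2(x),\qquad\partial_\kappa c_2=0 .
$$
By uniqueness, the positive ground states of $-\Delta+c_1(\kappa\cdot x)$ and $-\Delta+c_2$ share the translation invariances of their potentials. Their gradients are thus orthogonal, and their product is a positive eigenfunction of $H$. It must be a multiple of $e^{-V/2}$. Taking logarithms gives the stated decomposition of $V$ and completes the proof of Theorem 3. ∎

### S6. Counterexamples

We return to the original coordinates and take $\eta=\eta'=1$.

**Proof for Proposition 4(1).** Modify $V$ in a ball disjoint from $\Omega$ without changing $\int e^{-2V/\sigma^2}$. Start both models at equilibrium. Their densities agree in $\Omega$ at all times. ∎

**Proof for Proposition 4(2).** We adapt the classical fact that reflecting a potential on an interval preserves its Dirichlet and Neumann spectra.

Take $\sigma^2=2$. Let $f$ be a smooth even $2\pi$-periodic function that vanishes on $[-1,1]$ and on $[\pi-1,\pi+1]$, and that is not $\pi$-periodic. Set $V(x)=f(x_1)$ and $\widetilde V(x)=f(x_1+\pi)$.

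The operator $h=-\partial^2+\tfrac14(f')^2-\tfrac12f''$ on the circle has an orthonormal basis of real eigenfunctions $\psi_n$, each even or odd. Its eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$. The translate $\psi_n(\cdot+\pi)$ has the same parity as $\psi_n$, and both solve $-\psi''=\lambda_n\psi$ on $(-1,1)$. Hence
$$
\psi_n(x)=\mu_n\psi_n(x+\pi)\quad\text{for }|x|<1,\qquad\mu_0=1 .
$$
For $n\ge1$, the energy $E_n=(\psi_n')^2+\lambda_n\psi_n^2$ satisfies $|E_n'|\le C\lambda_n^{-1/2}E_n$. Thus the numbers $\mu_n^2=E_n(0)/E_n(\pi)$ are bounded.

Let $U$ act on $L^2(\mathbb T^d)$ in the first variable by $\psi_n\mapsto\mu_n\psi_n(\cdot+\pi)$. It is bounded, and $Ug=g$ on $\{|x_1|<1\}$ for every $g$. It intertwines the Schrödinger operators $H$ and $\widetilde H$ associated with $V$ and $\widetilde V$ by (1), so it is bounded on Sobolev spaces of positive order. It also maps the normalized positive ground state $\phi$ of $H$ to that of $\widetilde H$, denoted $\widetilde\phi$, and maps $\phi^\perp$ into $\widetilde\phi^\perp$.

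Let $g$ be the projection of $\sum_{k\ne0}|k|^{-2d}\cos(k\cdot x)$ onto $\phi^\perp$. It is rough and lies in the Sobolev space of order $d$, so $g$ and $Ug$ are bounded. For small $\varepsilon>0$,
$$
\rho_0=\phi\,(\phi+\varepsilon g),\qquad\widetilde\rho_0=\widetilde\phi\,(\widetilde\phi+\varepsilon Ug)
$$
are probability densities, and $\rho_0$ is rough. Their evolutions are
$$
\rho_t=\phi\,e^{-tH}(\phi+\varepsilon g),\qquad\widetilde\rho_t=\widetilde\phi\,Ue^{-tH}(\phi+\varepsilon g).
$$
These agree on $\{|x_1|<1\}$ for every $t\ge0$, although $\nabla V\ne\nabla\widetilde V$. ∎
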